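# Perfect Quantum Network Coding over Qubits Can Require Almost Two Classical Bits per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-pair problem asks for the simultaneous delivery of $k$ messages across a directed acyclic graph. Kobayashi, Le Gall, Nishimura and Rötteler showed that every classical solution, linear or not, yields a perfect quantum solution, provided that each edge also carries one classical symbol forward and one backward. We prove that, for qubits, neither amount can be lowered by a constant factor. For every $\varepsilon>0$ we construct an instance, solvable over $\{0,1\}$, on which every perfect quantum protocol that sends one qubit per edge and has no prior entanglement uses on average (i) at least $1-\varepsilon$ forward bits per edge and (ii) at least $1-\varepsilon$ backward bits per edge. Each bound holds however many bits are sent in the other direction, and the protocol need not simulate any classical code. The backward bound also holds for sharing EPR-pairs perfectly, where it again matches the known protocol.

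## 1 Introduction

Network coding [1] lets the nodes of a network compute on the messages that pass through them. A central task is the $k$-pair problem, in which each of $k$ sources must deliver a message to its own target over edges of unit capacity. In the quantum version the messages are qubits and the edges are quantum channels.

A classical solution does not guarantee a quantum one, as the butterfly network shows [8, 11]. Classical communication removes the obstacle. Kobayashi, Le Gall, Nishimura and Rötteler proved this first for linear codes [9] and then for all codes [10]. Over qubits, the protocol of Ref. [10] sends one qubit, one backward bit and one forward bit along each edge. Without the forward bits, it creates an EPR-pair between each source and its target. Ref. [10] raises the problem of the minimal classical communication, and its result leaves two questions.

The first is whether forward bits are needed at all. Backward bits already allow any edge to be reversed by teleportation. For the networks whose rates were determined in Ref. [11], two-way communication is no better than backward communication.

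The second is whether the total of two bits per edge can be reduced. A quantum protocol may ignore the given classical code, use the edges in any order, and trade communication in one direction for communication in the other.

**Our contribution.** We answer both questions for perfect protocols that use each qubit channel once and have no prior entanglement. In the worst case, almost one bit per edge is needed in each direction. More precisely, we construct a network in which $n$ edges carry $n$ messages across a cut, and yet $n-O(\log n)$ classical bits must cross the cut each way. This remains true when all other classical communication is free. For a linearly solvable network, no bit would have to cross such a cut.

The proof examines a protocol under a fault that it was not designed to tolerate. Our network contains a subnetwork that computes a bijection on $m$ data bits. If one short control message is corrupted, the subnetwork maps all $2^m$ data values to the same output. A coherent implementation would then multiply the squared norm of some superposition by about $2^m$. Probabilities cannot exceed one, so the subnetwork can implement any one unitary only with probability about $2^{-m}$. The rest of the network must be told which unitary occurred. We put one such subnetwork on each side of the cut.

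Most of the work goes into making this argument apply to every protocol. We add source-target pairs whose demands force each branch of a perfect protocol to follow our nonlinear code, up to one-qubit bases and phases. We then show that this remaining freedom does not prevent the interference.

The networks are extremely large. We make no claim about approximate transmission, repeated use of the network, or other alphabets.

**Related work.** Leung, Oppenheim and Winter [11] determined the asymptotic rates of particular networks when classical communication in each direction is either free or forbidden. Their results show that some backward communication is needed on the butterfly network. De Beaudrap and Roetteler [3] interpreted the linear protocols as measurement-based computations. We know of no earlier lower bound that matches either amount in Ref. [10].

A nonlocal controlled-NOT gate requires one bit in each direction [6], but that gate can itself signal both ways. Our task signals across the cut only forward, where the quantum edges have enough capacity. Dougherty and Zeger [5] found a different irreversibility of nonlinear codes: reversing a solvable network can make it unsolvable. The recent separation of coding from routing in undirected networks [14] concerns rates rather than classical assistance.

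The closest technique is that of Akibue and Murao [2], who analyzed exact protocols on cluster networks as circuits. They also showed that a square network cannot exchange two qubits, a fact behind the probes of Section 4.2. Other ingredients are credited where they appear.

## 2 The $k$-pair problem

**The classical $k$-pair problem.** An instance is a directed acyclic graph $G=(V,E)$ with pairs $(s_1,t_1),\dots,(s_k,t_k)$. Sources have fan-in zero. Targets have fan-in one and fan-out zero. Each source receives one bit, and each edge carries one bit computed from the bits available at its tail. The instance is *solvable over $\{0,1\}$* if these functions can be chosen so that every $t_i$ receives the bit of $s_i$. We allow parallel edges. Subdividing them gives a simple graph with the same results.

**The quantum $k$-pair problem.** We use the model of Ref. [10] over $\mathbb C^2$. Each source receives one qubit, and each edge can transmit one qubit, once, in its direction. Nodes have no prior entanglement and may perform arbitrary local operations. Adjacent nodes may exchange bits, called *forward* or *backward* according to the direction of the edge. A protocol is *perfect* if it moves every $k$-qubit state from the sources to the targets exactly.

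A protocol has finitely many steps. As usual when bits are counted, silence and timing carry no information: the bits already exchanged along an edge determine when it is next used, and for what kind of transmission. We may assume that every edge transmits its qubit, by sending dummy qubits at the end.

Refine all local operations into single Kraus operators, and finally measure all leftover registers. A *branch* $\mu$ is a list of all the outcomes. In a branch, each node applies a linear map from its incoming qubits to its outgoing qubits, whatever the order in which it uses them. The composition of these maps is the Kraus operator of the branch. For a perfect protocol it equals $c_\mu I$, where $\sum_\mu|c_\mu|^2=1$. The distribution of branches is thus independent of the input, and all averages refer to it.

## 3 Main result

**Theorem 1.** *For every $\varepsilon>0$ there is an instance of the $k$-pair problem, solvable over $\{0,1\}$, on which every perfect protocol in the model of Section 2 sends on average at least $(1-\varepsilon)|E|$ forward bits and at least $(1-\varepsilon)|E|$ backward bits.*

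The protocol of Ref. [10] sends at most $|E|$ bits of each kind. Its bound $2|E|$ therefore has the best possible constant.

Theorem 1 comes from a bound for a single cut. Call a partition $(A,B)$ of $V$ a *tight cut of width $n$* if exactly $n$ edges cross it, all from $A$ to $B$, and it separates exactly $n$ pairs. Let $\mathrm{fw}$ and $\mathrm{bw}$ count the forward and backward bits that cross it.

**Theorem 2.** *For infinitely many $n$ there is an instance, solvable over $\{0,1\}$, with a tight cut of width $n$ such that every perfect protocol satisfies*
$$\mathbb E\,2^{-\mathrm{fw}}\le 2^{-R}\qquad\text{and}\qquad \mathbb E\,2^{-\mathrm{bw}}\le 2^{-R},$$
*where $R\ge n-4\log_2n-30$. This holds even if classical communication inside each side is unrestricted.*

By convexity, both counts have expectation at least $R$. In particular, the first question of the introduction has the following answer.

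**Corollary 3.** *Some instance that is solvable over $\{0,1\}$ has no perfect protocol over $\mathbb C^2$ without forward bits, even with unlimited backward communication.*

Nonlinearity is essential to Theorem 2, as the method of Ref. [9] shows.

**Proposition 4.** *Suppose that an instance has an $\mathbb F_2$-linear solution and a tight cut. If classical communication inside each side is unrestricted, some perfect protocol has $\mathrm{fw}=\mathrm{bw}=0$.*

*Proof.* Side $A$ maps its inputs linearly to the cut bits and its own outputs. This map is injective, hence bijective by tightness, and the map of $B$ is then bijective too. Each side computes its map coherently and measures all registers except its outputs in the Fourier basis. The resulting phase is linear in the inputs of that side, hence in its outputs. One-qubit $Z$ gates remove it. Side $A$ completes this before sending the cut qubits. ∎

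## 4 Lower bound

### 4.1 Circuits

Our networks are circuits with one *lane* for each pair. A circuit is a sequence of *boxes*. A box is an acyclic subnetwork that takes one edge from each of several lanes and returns one edge to each of them. Sources and targets are one-lane boxes at the two ends. For a $D\times D$ matrix, write $\|M\|^2=\operatorname{tr}(M^\dagger M)/D$.

The next lemma uses the determinant argument of Gheorghiu and Griffiths [7]; compare also Ref. [2].

**Lemma 5.** *In a perfect protocol on a circuit, in every branch with $c_\mu\ne0$, each box acts as a nonzero multiple of a unitary.*

*Proof.* Cut the circuit between two consecutive boxes. Let $M_\mu$ and $M'_\mu$ be the operators before and after the cut, of dimension $D=2^k$. Run the protocol on maximally mixed inputs, replacing each qubit that crosses the cut by a maximally mixed one. Branch $\mu$ now has probability $\|M_\mu\|^2\|M'_\mu\|^2$, so these numbers sum to at most one. The AM–GM inequality for squared singular values gives
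$$|c_\mu|^2=|\det M_\mu|^{2/D}\,|\det M'_\mu|^{2/D}\le\|M_\mu\|^2\|M'_\mu\|^2 .$$
The left sides sum to one, so equality always holds. If $c_\mu\neq0$, every prefix $M_\mu$ is therefore proportional to a unitary. Comparing consecutive prefixes proves the lemma. ∎

### 4.2 The network

Fix $r\ge2$ and put
$$m=\tfrac23(4^r-1),\qquad n=m+4r+10,\qquad R=m-4r-17 .$$
Since $n\ge\frac23 4^r$, we have $R\ge n-4\log_2n-30$.

Let $\Lambda=\mathbb F_4^{m/2}$. Let $W\subset\Lambda$ consist of the $4^r$ vectors with at most one nonzero coordinate. Encode the elements of $\Gamma=\mathbb F_4\times W$ bijectively as strings of $2r+2$ bits. A pair $(\gamma_1,\gamma_2)$, with $\gamma_i=(c_i,w_i)\in\Gamma$, is *valid* if $c_1\ne c_2$. Let $\gamma$ be a surjection from $\{0,1\}^{4r+4}$ onto the valid pairs.

**The module.** A module has $n$ *public* lanes. They carry a control $\sigma$ of $4r+4$ bits, data $u\in\Lambda$, and six marker bits $q_1,\dots,q_6$. Its other lanes are *private*, meaning that their sources and targets belong to the module. Among them are registers $a,z\in\Lambda$, a register $d=(d_1,d_2)$ of $4r+4$ bits, a three-bit flag $f$, and a register $Y$ of $3m$ bits. All the lanes named so far are the *main* lanes. They pass through six gates in the following order.

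| Gate | Lanes | Classical action |
|---|---|---|
| $C_1$ | $q_1,q_2,u,a,z,f,Y$ | Swap $q_1,q_2$ if $u=0$. Add $u$ to $z$. Then swap $(u,a,z)$ with $Y$ if $f\ne0$. |
| $C_2$ | $q_3,q_4,\sigma,d,f,Y$ | Swap $q_3,q_4$ if $\sigma=0$. |
| $C_3$ | $u,a,z,f,Y$ | Swap $(u,a,z)$ with $Y$ if $f\ne0$. |
| $T$ | $\sigma,d,u,a,z$ | The triangle described below. |
| $C_4$ | $q_5,q_6,u,a,z,f,Y$ | Add $a$ to $u$. Then swap $q_5,q_6$ if $u=0$. |
| $C_5$ | $\sigma,d$ | Add $\gamma(\sigma)$ bitwise to $d$. |

The triangle $T$ has three nodes.

- Node $v_0$ receives and returns $\sigma$. With $(\gamma_1,\gamma_2)=\gamma(\sigma)$, it sends $\gamma_i$ to $v_i$ over $2r+2$ edges, for $i=1,2$.
- Node $v_1$ receives $(d_1,u,a)$ and returns $(d_1+\gamma_1,a)$. Over $2m$ edges it sends $(u,p)$ to $v_2$, where $p=c_1u+a+w_1$.
- Node $v_2$ receives $(d_2,z)$ and returns $(d_2+\gamma_2,z+u)$. It puts $p+c_2u+w_2$ on the data lanes.

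The module restores its private registers and maps
$$u\longmapsto(c_1+c_2)u+w_1+w_2 .$$
We call its action on $(\sigma,u,q)$ the *public permutation*.

**The gates $C_i$.** Suppose that $C_i$ acts on $j$ lanes with content $x$. Give it a new private *scratch* lane. A *sweep* consists of the following nodes, each of which is a box.

1. For every permutation $\rho$ of $\{0,1\}^j$, there is a node that replaces $x$ by $\rho(x)$, followed by a node that restores $x$.
2. For every set of balanced Boolean functions on $\{0,1\}^j$ whose sum is zero, and for each member $g$ in turn, there are four nodes. The first applies a permutation whose first output bit is $g(x)$. The next two act only on that lane and the scratch lane, and perform $(g,b)\mapsto(g+b,b)\mapsto(g,g+b)$. The fourth restores $x$.

The scratch bit is restored at the end of each set. We implement $C_i$ by two identical sweeps, followed by one node that performs its action.

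**The probes.** A *wire* is an edge of a lane in the module built so far, including the first and last edges. Its *label* is the Boolean function of the module's inputs that it carries. Order the wires by the time at which they are created, breaking ties by lane.

A *rung* is a box with two nodes, one on each of two lanes, joined by a single edge. It can compute a controlled-NOT.

For each label $g$, and each two successive wires with this label, add a private *probe* lane with input bit $b$. The probe is *opened* on the earlier wire. Two rungs perform $(g,b)\mapsto(g+b,b)\mapsto(g+b,g)$, and their outputs are returned crosswise. Thus the wire continues with $g$ and the probe with $g+b$. The probe is *closed* on the later wire by one rung, which adds $g$ to it again.

Openings and closings are placed right after the wires are created, in the order of the wires. When a wire has both, **the opening comes first**. This completes the module.

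**The instance.** Take one module with the map $\gamma$, followed by a second with the map
$$\gamma'(\sigma)=\big((c_1^2,\lambda^{-1}w_1),\,(c_2^2,\lambda^{-1}w_2)\big),\qquad \lambda=c_1+c_2 .$$
This map is again onto the valid pairs, and $c_1^2+c_2^2=\lambda^{-1}$. In the second module, exchange the roles of $(q_1,q_2)$ and $(q_5,q_6)$. It then inverts the public permutation of the first.

Join the modules by a path of $L\geq1$ edges on each public lane. The resulting instance $G_{r,L}$ is solvable over $\{0,1\}$. For each $i\le L$, the $i$-th edges of these paths form a tight cut of width $n$.

### 4.3 Rigidity of the module

**Definition 6.** A *realization* of a module assigns a linear map to each node, and a one-qubit unitary to each end of each lane, so that every box is unitary and the whole module acts as $K\otimes I$. Here $K$ acts on the public lanes and $I$ on the private lanes.

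Given a basis for each input and output qubit, a *phased version* of a permutation $\pi$ is a unitary of the form $|x\rangle\mapsto\theta(x)|\pi(x)\rangle$.

**Lemma 7.** *Every realization admits an orthonormal basis of inputs for the probe and scratch lanes with the following property. For each of these inputs, the module acts on the main lanes as the product of phased versions of its six gates, with respect to suitable one-qubit bases before, between and after the gates. The factor for $T$ is the operator of the triangle. If that operator is replaced by any other, the remaining five factors and the final state of the probe and scratch lanes are unchanged.*

*Proof.* We first obtain an observable for each label, then treat one gate, and finally compare different gates.

**Part 1.** Fix a probe. Let $Q$ and $Q'$ be the two-qubit unitaries of its opening and closing, and let $U$ be the evolution of the other lanes between them. The module acts trivially on the probe, so $Q'UQ=J\otimes U'$ with $J$ acting on the probe lane. Hence $Q$ and $Q'$ have the same operator Schmidt rank. It is at most two, since the nodes of a rung are joined by one qubit.

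A unitary of operator Schmidt rank at most two is diagonal up to local unitaries [4]. For two qubits, its product with SWAP therefore has rank four. Write $Q=\mathrm{SWAP}\cdot S_2S_1$, where $S_1,S_2$ are the rungs. If $Q$ had rank one, then $S_2=\mathrm{SWAP}\cdot QS_1^\dagger$ would have rank four. So $Q$ has rank two, and in suitable bases of the probe
$$Q=\sum_{i=0,1}|i'\rangle\langle i|\otimes Q_i,\qquad Q'=\sum_{i=0,1}J|i\rangle\langle i'|\otimes Q'_i ,$$
where $Q_0^\dagger Q_1$ is not a scalar.

Prepare each probe so that it reaches its opening in one of the states $|i\rangle$, and call this a *setting*. All openings and closings then act as one-qubit unitaries on their wires, whatever happens elsewhere. The resulting unitary on the non-probe lanes is the same for every setting, because the module acts trivially on the probes.

Fix any setting and pull all operators back to the input of the resulting circuit. Each wire then has an algebra of operators isomorphic to $M_2(\mathbb C)$. Changing the setting of one probe inserts a non-scalar unitary $O$ at its opening, and so it must insert $O^{-1}$ at its closing. Thus $O$ belongs to the algebras of both wires. Call the traceless Hermitian unitary in $\operatorname{span}\{I,O\}$ the *axis* of the probe. It is defined up to sign.

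Suppose that two probes *interleave*, so that the events occur in the order open 1, open 2, close 1, close 2. Changing both settings gives $O_2^{-1}O_1^{-1}O_2O_1=I$. Hence their axes commute.

Successive probes of one label interleave, and their axes lie in the algebra of a common wire. These axes therefore agree up to sign. Every label $g$ occurs in two sweeps, so it has an axis $Z_g$, which lies in the algebra of every wire labelled $g$.

Let $g$ and $g'$ be distinct labels occurring in the sweeps of the same gate. The ordered list of wires labelled $g$ or $g'$ has at least four runs of equal labels. The probe joining the first run to the third interleaves with the probe joining the second run to the fourth. Hence $Z_g$ and $Z_{g'}$ commute.

**Part 2.** Fix a gate $C$ on $j$ lanes, and note that $j\ge3$. The axes of the coordinates of $x$ generate an abelian algebra $\mathcal D$ with $2^j$ minimal projections. Whenever the $j$ lanes carry $x$, it is maximal abelian in their algebra. By item 1 of the sweep, the axes of the coordinates of any permutation $\rho$ belong to that algebra, and they commute with $\mathcal D$. They therefore lie in $\mathcal D$ and generate it.

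In item 2, the commuting axes $Z_g,Z_b,Z_{g+b}$ lie in one two-qubit algebra. Any two of them occupy different lanes at some time, so they are orthogonal in the trace inner product. It follows that $Z_{g+b}=\pm Z_gZ_b$. Since the scratch label is restored, we get
$$\prod_{g\in\mathcal F}Z_g=\pm I\tag{1}$$
for every set $\mathcal F$ of balanced functions whose sum is zero.

We now identify the minimal projections of $\mathcal D$ with strings, in the spirit of MacWilliams' extension theorem [12]. For such a projection $E$, write $Z_gE=(-1)^{\hat g(E)}E$. Let $E\ne E'$. By (1), the map $g\mapsto\hat g(E)+\hat g(E')$ extends linearly, so it equals $g\mapsto\sum_{x\in S}g(x)$ for some $S\subseteq\{0,1\}^j$. Balanced functions have even weight, so by complementing we may assume $|S|\le2^{j-1}$.

We claim that any such $S$ has two elements. For every permutation $\rho$, some coordinate axis separates $E$ from $E'$, so $\sum_{x\in S}\rho(x)\ne0$. Thus no subset of $\mathbb F_2^j$ of size $|S|$ sums to zero. There are zero-sum subsets of sizes 0 and 1. For $3\le s\le2^{j-1}$, take $s-2$ elements with nonzero sum $v$, and add one of the $2^{j-1}$ pairs $\{x,x+v\}$ that avoids them. This proves the claim.

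Fix $E_0$, and let $S_E$ be a two-element set representing $(E_0,E)$. The symmetric difference $S_E\triangle S_{E'}$ represents $(E,E')$ and has at most $4\le2^{j-1}$ elements, so it has exactly two. The sets $S_E$ are thus distinct and pairwise intersecting. There are more than three of them, so they share an element $x_0$. Put $E_{x_0}=E_0$, and put $E_x=E$ when $S_E=\{x_0,x\}$. Then
$$Z_g=\pm\sum_x(-1)^{g(x)}E_x\tag{2}$$
for every balanced $g$.

On each main input or output wire of $C$, with label $g$, choose a basis in which $\sum_x(-1)^{g(x)}E_x$ is the Pauli $Z$ operator. The scratch lane has the same axis before and after $C$. Prepare it in either eigenstate of this axis. Then $C$ acts as a phased version of its classical action, and the scratch lane ends in a fixed state.

**Part 3.** Let $h$ be a uniformly distributed string of at least three bits, determined by the classical content of a gate $C$ and also by that of a gate $C'$. Let $E^C_{h=v}$ be the sum of the projections $E_x$ of $C$ for which $h=v$. We claim that
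$$E^C_{h=v}=E^{C'}_{h=v}.\tag{3}$$
Each balanced function of $h$ is a label in both gates. Applying (2) to the coordinates of $h$ gives $E^{C'}_{h=v}=E^C_{h=v+\nu}$ for some $\nu$. Applying it to an arbitrary balanced $g$ shows that $g(v+\nu)+g(v)$ is constant. If $\nu\ne0$, there are at least four pairs $\{v,v+\nu\}$, and some balanced $g$ is constant on one pair but not on another. So $\nu=0$.

The registers $(u,a,z)$ pass directly from $C_1$ to $C_3$, and $(f,Y)$ passes through $C_1,\dots,C_4$. By (3), the bases chosen at the two ends of each of these wires agree up to phases, which we absorb into the gates.

It remains to treat $T$. Apply (3) to $C_2$ and $C_5$ with $h=(\sigma,d+\gamma(\sigma))$. Apply it also to $C_2$ and $C_4$, taking for $h$ the classical output of $T$ on $(u,a,z)$ if $f\ne0$, and $Y$ otherwise. Gate $C_2$ determines this string, because its $Y$ lanes hold the triangle's input $(u,a,z)$ when $f\ne0$.

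Now take a basis state entering $T$, with $f\ne0$. It has definite values of both strings at $C_2$, and (3) forces every output lane of $T$ to take its classical value. As $T$ does not touch $f$, this covers all its inputs. So $T$ is a phased version of its classical action. The final assertion of the lemma holds because, for the chosen auxiliary inputs, each opening, closing and gate $C_i$ acts as described on every state of the main lanes. ∎

### 4.4 Corrupting a control message

Let $\xi=(d_1,u,a;d_1')$ list the lane values entering and leaving $v_1$, with $a$ unchanged. Its *type* is $(\gamma_1,\ell)$, where $\gamma_1=d_1+d_1'$ and $\ell=(u,\,c_1u+a+w_1)$.

Let $\zeta=(d_2,z;d_2',z',y)$ list the lane values at $v_2$, with $y$ the data output. Its type is $(\gamma_2,\ell)$, where $\gamma_2=d_2+d_2'$, $u=z+z'$ and $\ell=(u,\,y+c_2u+w_2)$.

All types in $\Gamma\times\Lambda^2$ occur at both nodes. A triple $(\sigma,\xi,\zeta)$ describes a classical transition of $T$ exactly when the two types have the same $\ell$ and $(\gamma_1,\gamma_2)=\gamma(\sigma)$.

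The next proof resembles the uniqueness arguments for injective tensor networks [13].

**Lemma 8.** *Suppose that the triangle acts as a phased version of $T$. Then its nonzero entries factor as $\eta_\sigma\alpha(\xi)\beta(\zeta)$, and there is $c\in\{0,1\}$ with the following property. If $\gamma(\sigma)=((c,0),(c+1,0))$, then some unitary $O$ inserted on the edges from $v_0$ to $v_2$ gives the entry $\eta_\sigma\alpha(\xi)\beta(\zeta)$ whenever $\xi$ and $\zeta$ both have type $((c,0),\ell)$. These entries have modulus at least one.*

*Proof.* The entry at $(\sigma,\xi,\zeta)$ has the form $\operatorname{tr}\big(H_1(\xi)^{\mathsf T}\,\Xi_\sigma H_2(\zeta)\big)$. Here $\Xi_\sigma$ is a $|\Gamma|\times|\Gamma|$ matrix given by $v_0$, and $H_1,H_2$ are $|\Gamma|\times|\Lambda|^2$ matrices given by $v_1,v_2$.

Choose one $\xi$ of each type. Their entries, as functions of $(\sigma,\zeta)$, have nonempty disjoint supports. The corresponding matrices $H_1(\xi)$ are thus independent, and they form a basis by counting dimensions. The same supports show that every other $H_1(\xi)$ is a nonzero multiple of the representative of its type. The same holds for $H_2$.

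In these bases, the bilinear form defined by $\Xi_\sigma$ has just one nonzero block. That block is indexed by $\gamma(\sigma)$ and is an invertible diagonal matrix of order $|\Lambda|^2$. The rank of the form is $|\Lambda|^2\operatorname{rank}\Xi_\sigma$, so $\Xi_\sigma$ has rank one. The left and right kernels of the form depend only on $\gamma_1$ and $\gamma_2$, respectively. Hence
$$\Xi_\sigma=\eta_\sigma\,x_{\gamma_1}(x'_{\gamma_2})^{\mathsf T}$$
for unit vectors $x_{\gamma_1}$ and $x'_{\gamma_2}$.

Let $X_{\gamma_1}$ be the square matrix whose row $\ell$ is $x_{\gamma_1}^{\mathsf T}H_1(\xi)$, where $\xi$ represents $(\gamma_1,\ell)$. Define $X'_{\gamma_2}$ likewise. For valid pairs, $X_{\gamma_1}(X'_{\gamma_2})^{\mathsf T}$ is invertible and diagonal. Any two elements of $\Gamma$ have a common valid partner. It follows that $X_{\gamma_1}=\Delta_{\gamma_1}X$ and $(X'_{\gamma_2})^{\mathsf T}=X^{-1}\Delta'_{\gamma_2}$ for one matrix $X$ and invertible diagonal matrices $\Delta_{\gamma_1},\Delta'_{\gamma_2}$. Consequently there are nonzero numbers $\alpha(\xi),\beta(\zeta)$ with
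$$\operatorname{tr}\big(H_1(\xi)^{\mathsf T}x_{\gamma_1}(x'_{\gamma_2})^{\mathsf T}H_2(\zeta)\big)=\alpha(\xi)\beta(\zeta)$$
for types $(\gamma_1,\ell)$ and $(\gamma_2,\ell)$, *whether or not the pair is valid*.

Valid entries have modulus one. Using a common valid partner again, the ratio of the values of $|\beta|$ on types $((0,0),\ell)$ and $((1,0),\ell)$ is a constant. Choose $c\in\{0,1\}$ for which the value is at least as large as the other. Let $O$ map $x'_{(c+1,0)}$ to $x'_{(c,0)}$. ∎

Different realizations of the same $K$ may distribute their phases differently among the nodes. The next two lemmas show that this barely affects the corrupted amplitudes.

A *factorization* of a function $\theta(\sigma,u)$ consists of nowhere-zero complex functions such that
$$\theta(\sigma,u)=\kappa(\sigma)\,F_1(\gamma_1,u,p)\,F_2(\gamma_2,u,p)\,\varphi(p+c_1u+w_1,\;p+c_2u+w_2)\tag{4}$$
for all $\sigma,u,p$, where $(\gamma_1,\gamma_2)=\gamma(\sigma)$.

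**Lemma 9.** *Up to a nonzero scalar, the function*
$$\Psi_{c,a}(u)=F_1((c,0),u,a+cu)\,F_2((c,0),u,a+cu)$$
*depends only on $\theta$ and $c$. It does not depend on $a$ or on the factorization.*

*Proof.* Translating $p$ gives another factorization and translates $a$. So it suffices to compare two factorizations at the same $a$. Taking their quotient, we may assume $\theta=1$, and we must show that $\Psi_{c,a}$ is constant. Choose one $\sigma$ for each valid pair.

Fix $p\in\Lambda$ and $w\in W$. Let $\chi(v)$ be the ratio $\varphi(p+w,p+v)/\varphi(p,p+v)$, normalized so that $\chi(0)=1$. Divide (4) for $\gamma_1=(0,w)$ by (4) for $\gamma_1=(0,0)$. This gives functions $F'$ and $\kappa'$ such that
$$\chi(c_2u+w_2)=F'(u)\,\kappa'(c_2,w_2)\qquad(c_2\ne0).$$
Taking $c_2=1$ shows that $\chi(u+w_2)=\chi(u)\chi(w_2)$. Since $W$ generates the additive group $\Lambda$, the function $\chi$ is a character. Taking $w_2=0$ shows that $\chi(\omega u)=\chi(u)$ for $\omega\in\mathbb F_4\setminus\{0,1\}$. As $\omega+1$ is invertible, $\chi=1$.

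Thus $\varphi(x+w,x')/\varphi(x,x')$ is independent of $x'$ for each $w\in W$. Hence $\varphi(x,x')=\varphi_1(x)\varphi_2(x')$. Put $\tilde F_i=F_i\cdot\varphi_i(p+c_iu+w_i)$. For every valid pair, $\tilde F_1(\gamma_1,\cdot)\tilde F_2(\gamma_2,\cdot)$ is independent of $(u,p)$.

Let $\delta=(c,0)$, and choose $\delta',\delta''\in\Gamma$ so that the three first components are distinct. Multiply the products for $(\delta,\delta')$ and $(\delta'',\delta)$, and divide by the product for $(\delta'',\delta')$. This shows that $\tilde F_1(\delta,\cdot)\tilde F_2(\delta,\cdot)$ is constant too. At $p=a+cu$ it equals $\Psi_{c,a}(u)\varphi_1(a)\varphi_2(a)$. ∎

Call a marker value $q$ *quiet* if $q_1=q_2$, $q_3=q_4$ and $q_5=q_6$. If $K$ is a phased version of the public permutation and $q$ is quiet, then $K(|q\rangle\otimes|\psi\rangle)=|q\rangle\otimes K_q|\psi\rangle$ for a unitary $K_q$ on $(\sigma,u)$.

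**Lemma 10.** *Suppose that $K$ is a phased version of the public permutation in two systems of one-qubit bases, primed and unprimed. Then the two systems agree up to phases on the input and output lanes of $\sigma$ and $u$. Moreover, $K'_0$ is proportional to $K_q$ for some quiet $q$.*

*Proof.* Let $Z_i'$ be the primed Pauli $Z$ on marker $i$, and let $\Phi$ project onto the primed input $u=0$. Pulling back the observable of the first output marker gives
$$N=K^\dagger Z'_{1,\mathrm{out}}K=Z_1'\otimes(I-\Phi)+Z_2'\otimes\Phi .$$
In the unprimed basis, $N$ connects only strings that agree outside $(q_1,q_2)$. So it commutes with every $|u\rangle\langle u|$, and hence $\Phi=|\nu\rangle\langle\nu|$ for some $\nu$.

If $\nu\ne0$, the block $u=0$ of $N$ is $Z_1'$, whose partial trace over $q_2$ is nonzero. But on this block the permutation moves $q_2$ to the first output marker, so that partial trace is $\operatorname{tr}(Z'_{1,\mathrm{out}})I=0$. Therefore $\nu=0$, and the input bases of $u$ agree up to phases. The same argument with $(q_3,q_4)$ treats $\sigma$.

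Now input the primed marker state $|0'\rangle$ together with a basis state of $(\sigma,u)$. The output marker state does not depend on $(\sigma,u)$. Each marker pair is swapped for some such inputs and not for others. So when $|0'\rangle$ is measured in the unprimed basis, the two lanes of each pair have the same distribution. Since $|0'\rangle$ is a product state, $\langle q|0'\rangle_{\rm in}\ne0$ for some quiet $q$. Unitarity gives
$$\langle q|0'\rangle_{\rm in}\,I=\langle q|0'\rangle_{\rm out}\,K_q^\dagger K'_0 .$$
Thus $K'_0$ is proportional to $K_q$, and the output bases of $\sigma$ and $u$ agree up to phases as well. ∎

For a realization, let $U_O$ be the operator of the module with $O$ inserted on the edges from $v_0$ to $v_2$. Let $P$ be a uniformly random Pauli operator on these $2r+2$ qubits. Let $\rho_{\rm mix}$ be the maximally mixed state of all private lanes.

**Proposition 11.** *For every unitary $K$ there is a state $\rho_K$ of the public lanes such that every realization of $K\otimes I$ satisfies*
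$$\mathbb E_P\operatorname{tr}\big(U_P(\rho_K\otimes\rho_{\rm mix})U_P^\dagger\big)\ge2^R .$$

*Proof.* Assume that some realization exists. By Lemma 7, we can fix reference bases in which $K$ is a phased version of the public permutation. For each of the eight quiet $q$, let $\theta_q(\sigma,u)$ be the phase function of $K_q$.

For $c\in\{0,1\}$, fix $\sigma_c$ with $\gamma(\sigma_c)=((c,0),(c+1,0))$. If $\theta_q$ has a factorization, let $|\psi_{q,c}\rangle$ be the unit vector proportional to $\sum_u\overline{\Psi_{c,0}(u)}\,|u\rangle$. Otherwise choose it arbitrarily. Let $\rho_K$ be the uniform mixture of the sixteen states $|\sigma_c\rangle|\psi_{q,c}\rangle$, with maximally mixed markers.

Take any realization and any of the probe and scratch inputs of Lemma 7. Because the module acts as $K\otimes I$, the input and output bases of each private main lane agree up to phases. By Lemma 10, the bases of $\sigma$ and $u$ agree with the reference bases up to phases. Absorb all these phases into the gates $C_i$.

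In the bases of this realization, set the markers and $f$ to zero, and fix any $z,d,Y$. By Lemma 10 there is a quiet $q$ such that the phase acquired by the input $(\sigma,u,a)$ is a constant times $\theta_q(\sigma,u)$. Put $p=c_1u+a+w_1$. By Lemmas 7 and 8, this phase is the product of the following factors:

- the phases of $C_2$ and $C_5$, and $\eta_\sigma$, which depend only on $\sigma$;
- the phases of $C_1$ and $C_3$, and $\alpha$, which depend only on $(\gamma_1,u,p)$;
- the factor $\beta$, which depends only on $(\gamma_2,u,p)$;
- the phase of $C_4$, which depends only on $a=p+c_1u+w_1$ and on $p+c_2u+w_2$.

Up to the constant, they form a factorization of $\theta_q$.

Take $c$ and $O$ from Lemma 8, set $\sigma=\sigma_c$, and fix any $a$. Consider the output of the corrupted triangle in which the control is $\sigma_c$, both halves of $d$ are shifted by $(c,0)$, the data lanes hold $a$, and the lanes $a,z$ hold their original values. This basis state does not depend on $u$. The amplitude for reaching it from the module's input $u$ is a constant times $\Psi_{c,a}(u)$, and by Lemma 8 its modulus is at least one.

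By Lemma 9, $\psi_{q,c}$ is proportional to the conjugate of this vector of $2^m$ amplitudes. The later gates are unitary. So on the data input $\psi_{q,c}$, the output of $U_O$ has squared norm at least $2^m$.

The required $(q,c)$ has weight $1/16$ in $\rho_K$. The markers are zero with probability $1/64$, and $f=0$ with probability $1/8$. All other private inputs were arbitrary. Hence
$$\operatorname{tr}\big(U_O(\rho_K\otimes\rho_{\rm mix})U_O^\dagger\big)\ge2^{m-13}$$
holds conditionally on each probe and scratch input, with the $O$ chosen for that input.

Finally, write $O=\sum_Po_PP$, where $\sum_P|o_P|^2=1$. By Cauchy–Schwarz,
$$U_O^\dagger U_O\le\sum_PU_P^\dagger U_P=2^{4r+4}\,\mathbb E_P\,U_P^\dagger U_P .$$
Averaging over the probe and scratch inputs gives the bound $2^{m-4r-17}=2^R$. ∎

### 4.5 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Take a perfect protocol on $G_{r,L}$ and any one of the $L$ tight cuts $(A,B)$. Let $\tau$ denote the transcript of the bits that cross it.

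**Part 1.** An *$A$-branch* of $\tau$ lists the outcomes in $A$ when that side receives the backward bits of $\tau$ and emits its forward bits. Define $B$-branches similarly. The branches with transcript $\tau$ are exactly the pairs of an $A$-branch and a $B$-branch. Write $M$ and $M'$ for their operators, extended by the identity on untouched lanes. Put
$$p_A(\tau)=\sum_{A\text{-branches}}\|M\|^2,\qquad p_B(\tau)=\sum_{B\text{-branches}}\|M'\|^2 .$$

Suppose that $\Pr(\tau)>0$. Every product $M'M$ is scalar, and at least one is nonzero. By Lemma 5, all the $M$ are therefore multiples of one unitary, and all the $M'$ are multiples of its inverse. Thus $\Pr(\tau)=p_A(\tau)p_B(\tau)$.

Neither side touches the private lanes of the other, so this unitary has the form $K\otimes I$. Every nonzero $M$ is part of a branch of nonzero amplitude. By Lemma 5, rescaling its node maps gives a realization of $K\otimes I$. Here sources, targets and path nodes supply the one-qubit unitaries at the ends of the lanes. Likewise, every nonzero $M'$ gives a realization of $K^\dagger\otimes I$ in the second module.

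**Part 2.** Run side $A$ alone on the input $\rho_K\otimes\rho_{\rm mix}$. Supply it with the backward bits of $\tau$, and apply a random Pauli operator on its edges from $v_0$ to $v_2$. This is a physical experiment. By Proposition 11, the probability that $A$ emits the forward bits of $\tau$ is at least $2^Rp_A(\tau)$.

The same experiment applies to $B$, with the state $\rho_{K^\dagger}$ for the second module supplied on the cut edges. Therefore, whenever $\Pr(\tau)>0$,
$$p_A(\tau)\le2^{-R}\qquad\text{and}\qquad p_B(\tau)\le2^{-R}.\tag{5}$$

**Part 3.** Run $B$ alone without the Pauli noise, on maximally mixed qubits and uniformly random forward bits. Transcript $\tau$ then has probability $2^{-\mathrm{fw}(\tau)}p_B(\tau)$, so these numbers sum to at most one. By (5),
$$\mathbb E\,2^{-\mathrm{fw}}=\sum_{\tau:\,\Pr(\tau)>0}p_A(\tau)\,p_B(\tau)\,2^{-\mathrm{fw}(\tau)}\le2^{-R}.$$
Running $A$ alone on maximally mixed inputs and random backward bits gives $\sum_\tau2^{-\mathrm{bw}(\tau)}p_A(\tau)\le1$. With the bound on $p_B$ in (5), this yields $\mathbb E\,2^{-\mathrm{bw}}\le2^{-R}$. ∎

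*Proof of Theorem 1.* The $L$ cuts have disjoint edge sets. So on average at least $LR$ bits are sent forward and at least $LR$ backward. The number of edges is $nL+e_r$, where $e_r$ does not depend on $L$. Choose $r$ with $R/n>1-\varepsilon$, and then take $L$ large enough. ∎

## 5 Sharing EPR-pairs

In the EPR-pair sharing problem the sources have no input, and each $s_i$ must end up sharing an exact EPR-pair with $t_i$. Ref. [10] solves it with one backward bit per edge whenever the instance is solvable over $\{0,1\}$. Our network gives a matching bound.

In a branch, the operator of a source is now a vector on its retained qubit and its outgoing edges. This vector can be written uniquely as a linear map applied to one half of an EPR-pair. With these maps at the sources, every branch of a perfect protocol again composes to $c_\mu I$. All probabilities are those of maximally mixed source inputs.

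The experiments above therefore remain available whenever their source inputs are maximally mixed. This covers Lemma 5 and the run of $A$ in Part 3. It also covers the bound on $p_B$ in (5), since all sources in $B$ are private and the special input arrives on the cut edges. These are the only experiments used for the backward bound, so we obtain the following result.

**Theorem 12.** *For every $\varepsilon>0$ there is an instance, solvable over $\{0,1\}$, on which every perfect EPR-pair sharing protocol with one qubit per edge and no prior entanglement sends on average at least $(1-\varepsilon)|E|$ backward bits. This holds even with unlimited forward communication.*

## Appendix: Example of the corrupted computation

This example illustrates the bound and is not used in the proofs. Fix a control with $w_1=w_2=0$ and consider only the data register. Suppose that the new data are computed coherently and the old data are measured in the Fourier basis, as in the last part of the protocol of Ref. [10]. The outcome $b\in\{0,1\}^m$ gives the operator
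$$M_b=2^{-m/2}\sum_u(-1)^{b\cdot u}\,|(c_1+c_2)u\rangle\langle u| .$$
For a valid control, this is a unitary applied with probability $2^{-m}$.

If a fault replaces $c_2$ by $c_1$, then $M_b$ maps the Fourier basis state indexed by $b$ to $|0\rangle$, and it has operator norm exactly one. Any larger prefactor would give a probability above one. An implementation with these corrupted amplitudes must therefore use all $2^m$ phase patterns equally often. Proposition 11 shows that, up to a factor polynomial in $m$, every realization of the module is constrained in the same way.
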